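# Convergence and Optimization of Local Relaxation for Nonsymmetric Systems with Diagonally Dominant Symmetric Part

Claude

*Autonomous unpublished manuscript*

We study successive overrelaxation with one relaxation factor for each equation. The matrix is real, and its symmetric part has a positive diagonal and is diagonally dominant, either strictly or in a weaker sense suited to steady flows. The skew part may be arbitrarily large. To each equation we attach an explicit local Reynolds number $\beta_i$, and we prove that the factors $\omega_i=2/(1+\sqrt{\beta_i^2+1/2})$ give convergence in every ordering. We determine all rules $\omega_i=F(\beta_i)$ that converge on this whole class of matrices. The rule above is the largest of those asymptotic to $2/\beta$. Bounds on the rate are obtained from a symmetric eigenvalue problem. Finally, we show that the classical frozen-coefficient local factors diverge for certain smooth incompressible flows on arbitrarily fine grids.

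## 1. Introduction

Successive overrelaxation (SOR) is well understood when the matrix is consistently ordered and the Jacobi spectrum is known [13]. For complex spectra, Rigal [10] gave the interval of convergence and an algorithm for the best factor. His motivation was the vorticity equation

$$\frac{\partial\zeta}{\partial t}=\frac1{R_e}\Delta\zeta-u\frac{\partial\zeta}{\partial x}-v\frac{\partial\zeta}{\partial y},\qquad u=\frac{\partial\psi}{\partial y},\quad v=-\frac{\partial\psi}{\partial x}.$$

With centred differences on a grid of mesh $h$, and given boundary values, one must solve

$$d\,\zeta_P-(1+U_P)\zeta_W-(1-U_P)\zeta_E-(1+V_P)\zeta_S-(1-V_P)\zeta_N=K_P. \tag{1}$$

Here $(U,V)=\frac12R_eh\,(u,v)$ and $d=4+R_eh^2/\Delta t$, with $d=4$ in the steady case.

The velocity varies, so the Jacobi spectrum is unknown. Rigal estimated it by treating $u,v$ as constants, and pointed to this as the remaining difficulty. Other authors freeze the coefficients separately at each point and use a local factor [2, 4, 11, 12]. We know of no theorem that justifies either procedure for a general flow.

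Let $A=(a_{ij})$ be a real matrix. We write

$$d_i=a_{ii}>0,\qquad p_{ij}=\tfrac12(a_{ij}+a_{ji}),\qquad k_{ij}=\tfrac12(a_{ij}-a_{ji})\qquad(i\ne j).$$

We call $A$ *admissible* if there are weights $s_{ij}=s_{ji}\ge0$, with $s_{ii}=0$, such that

$$s_{ij}\ge|p_{ij}|,\qquad s_{ij}>0\ \text{ if }\ k_{ij}\ne0,\qquad \sum_j s_{ij}\le d_i. \tag{2}$$

The last inequality must be strict at one point, at least, of each connected component of the graph whose edges are the pairs with $s_{ij}>0$. Every matrix with positive diagonal and strictly diagonally dominant symmetric part is admissible. The weights being chosen, the *local Reynolds numbers* $\beta_i\ge0$ are defined by

$$\beta_i^2=\frac1{d_i}\sum_{j:\,s_{ij}>0}\frac{k_{ij}^2}{s_{ij}}. \tag{3}$$

For a smooth steady flow, $\beta_P^2$ is close to $\frac12(U_P^2+V_P^2)$.

Let $\mathcal L$ be the matrix of one sweep in which equation $i$ is relaxed with the factor

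$$\omega_i=\frac2{1+g_i},\qquad g_i>0,$$

and let $\rho(\mathcal L)$ be its spectral radius. Writing out the sweep, one finds that $\lambda=e^{2\xi}$ is an eigenvalue of $\mathcal L$ if and only if some $x\ne0$ satisfies

$$d_i(\cosh\xi+g_i\sinh\xi)\,x_i+e^{\xi}\sum_{j<i}a_{ij}x_j+e^{-\xi}\sum_{j>i}a_{ij}x_j=0\quad\text{for all }i. \tag{4}$$

The matrix is consistently ordered if there are integers $l_i$ with $l_i-l_j=\operatorname{sgn}(i-j)$ whenever $i\neq j$ and $a_{ij}\neq0$. In that case the substitution $x_i\to e^{\xi l_i}x_i$ turns (4) into

$$d_i(\cosh\xi+g_i\sinh\xi)\,x_i+\sum_{j\ne i}a_{ij}x_j=0. \tag{5}$$

We shall use (4) and (5), with no information on the Jacobi spectrum, for three purposes:

— to find exactly which choices of $\omega_i$ as a function of $\beta_i$ converge for all admissible matrices (Sections 2 and 3);

— to choose factors with a guaranteed rate of convergence (Section 4);

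— to apply these results to (1), and to test the freezing of coefficients (Section 5).

## 2. The Two-Point Problem

We shall multiply each equation (4) by a complex number of modulus one, depending on the point and on $\xi$. The following lemma bounds the resulting coupling between two neighbours.

**Lemma.** *Let $\varphi$ be real, $t_1,t_2>0$, $f_1,f_2\ge0$ and $f_1+f_2\ge\frac12(t_1-t_2)^2$. Let $p,k$ be real, $s>0$ and $|p|\le s$. For $i=1,2$ put*

$$n_i=(\cos^2\varphi+t_i^2\sin^2\varphi)^{1/2},\qquad z_i=\frac{\cos\varphi-\mathrm i\,t_i\sin\varphi}{n_i},$$

$$m_i=(\cos^2\varphi+f_i\sin^2\varphi)^{1/2},\qquad q_i=\Big(m_i^2+\frac{k^2}{s^2}\,t_i^2\sin^2\varphi\Big)^{1/2}.$$

*Then*

$$|z_1(p+k)+\bar z_2(p-k)|\le\frac{s\,(q_1+q_2)}{\sqrt{n_1n_2}}. \tag{6}$$

*Proof.* Since $|z_1|=|z_2|=1$, the square of the left side equals $p^2|z_1+\bar z_2|^2+k^2|z_1-\bar z_2|^2$. Put

$$c=\cos^2\varphi,\qquad T=t_1t_2\sin^2\varphi,\qquad F=(f_1+f_2)\sin^2\varphi .$$

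Then $n_1n_2|z_1\pm\bar z_2|^2=2n_1n_2\pm2(c-T)$. From $2n_1n_2\le n_1^2+n_2^2$ we get

$$n_1n_2|z_1-\bar z_2|^2\le(t_1+t_2)^2\sin^2\varphi. \tag{7}$$

Next,

$$n_1^2n_2^2=(c+T)^2+c\,(t_1-t_2)^2\sin^2\varphi\le(c+T)^2+2cF .$$

As $T\ge0$, the triangle inequality gives $n_1n_2\le T+\sqrt{c^2+2cF}$. Hence

$$n_1n_2|z_1+\bar z_2|^2\le2c+2\sqrt{c^2+2cF}\le2c+F+2\sqrt{c^2+cF}\le(m_1+m_2)^2. \tag{8}$$

The middle inequality is checked by squaring, and the last follows from $m_1^2m_2^2\ge c^2+cF$. By (7) and (8), $n_1n_2$ times the square of the left side of (6) is at most

$$s^2\Big[(m_1+m_2)^2+\frac{k^2}{s^2}(t_1+t_2)^2\sin^2\varphi\Big].$$

By Minkowski's inequality this is at most $s^2(q_1+q_2)^2$. ∎

## 3. Convergence Domain

### 3.1. Sufficient Condition

Given numbers $\gamma_i>0$, we consider the following condition: there exist $t_i>0$ such that

$$f_i:=2\gamma_it_i-\beta_i^2t_i^2-1\ge0,\qquad f_i+f_j\ge\tfrac12(t_i-t_j)^2\quad\text{whenever }s_{ij}>0. \tag{9}$$

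**Theorem 1.** *Let $A$ be admissible, and let $\beta_i$ be the numbers (3) or any upper bounds for them.*

*(a) If (9) holds, then $\rho(\mathcal L)<1$ in every ordering, for all factors $0<\omega_i\le2/(1+\gamma_i)$.*

*(b) Condition (9) always holds for $\gamma_i=\sqrt{\beta_i^2+1/2}$. It also holds for $\gamma_i=\sqrt{\beta_i^2+L/4}$, if $L>0$ and $|\beta_i-\beta_j|\le L$ on every edge.*

*Proof.* (a) We first show that $\mathcal L$ has no eigenvalue of modulus one. Suppose that $x$ satisfies (4) with $\xi=\mathrm i\varphi$. Define $n_i,z_i,m_i$ as in the Lemma, and let $q_{ij}$ be the quantity $q_i$ formed with $k=k_{ij}$, $s=s_{ij}$. Put $y_i=|x_i|/\sqrt{n_i}$ and $e_i=d_i-\sum_js_{ij}$.

We multiply equation $i$ by $z_i\bar x_i$, sum, and take real parts. Since $g_i\ge\gamma_i$, the diagonal term of equation $i$ contributes

$$d_i(\cos^2\varphi+t_ig_i\sin^2\varphi)\,y_i^2\ge\tfrac12d_i\,(1+m_i^2+t_i^2\beta_i^2\sin^2\varphi)\,y_i^2 .$$

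By (3), this is at least

$$\tfrac12\Big(e_i+\sum_js_{ij}(1+q_{ij}^2)\Big)y_i^2 .$$

An edge $\{i,j\}$ with $j<i$ contributes

$$\operatorname{Re}\big[(z_ia_{ij}+\bar z_ja_{ji})\,e^{\mathrm i\varphi}\,\bar x_ix_j\big]\ge-s_{ij}(q_{ij}+q_{ji})\,y_iy_j,$$

by the Lemma. Adding these contributions and using $s_{ij}=s_{ji}$, we obtain

$$0\ge\frac12\sum_ie_iy_i^2+\frac12\sum_{i,j}s_{ij}\,(y_j-q_{ij}y_i)^2 .$$

Thus $y_i=0$ wherever $e_i>0$, and a zero of $y$ spreads to all its neighbours. Therefore $x=0$.

Now multiply the off-diagonal entries of $A$ by $\theta\in[0,1]$. The hypotheses remain true with the same $s_{ij}$, $\beta_i$ and $t_i$, so no eigenvalue of $\mathcal L$ meets the unit circle as $\theta$ varies. For $\theta=0$ the eigenvalues are $1-\omega_i\in\,]-1,1[$. Hence $\rho(\mathcal L)<1$ for $\theta=1$.

(b) Take $\gamma_i^2=\beta_i^2+c$ and $t_i=1/\gamma_i$. Then $f_i=ct_i^2$, and (9) becomes

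$$(\gamma_i-\gamma_j)^2\le2c\,(\gamma_i^2+\gamma_j^2).$$

This is clear for $c=1/2$. For $c=L/4$, note that

$$(\gamma_i+\gamma_j)^2\ge(\beta_i+\beta_j)^2+4c\ge4\sqrt c\,(\beta_i+\beta_j).$$

It follows that

$$|\gamma_i-\gamma_j|\le L\,\frac{\beta_i+\beta_j}{\gamma_i+\gamma_j}\le\sqrt c\,(\gamma_i+\gamma_j),$$

which gives the required inequality. ∎

A single factor is also covered. A constant $\gamma>0$ with $\gamma\ge\max\beta_i$ satisfies (9) with $t_i=1/\gamma$. For symmetric $A$ this gives the classical interval $]0,2[$.

### 3.2. Necessary Condition

A *rule* is a function $\gamma:E\to\,]0,\infty[$, where $E\subset[0,\infty[$. We call it *safe* if the choice $g_i=\gamma(\beta_i)$ converges for every admissible matrix, and every system of weights, whose numbers (3) lie in $E$.

**Theorem 2.** *(a) A rule is safe if and only if there is a real function $t$ on $E$ such that, with $f(\beta)=2\gamma(\beta)t(\beta)-\beta^2t(\beta)^2-1$,*

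$$f(\beta)+f(\beta')\ge\tfrac12\big(t(\beta)-t(\beta')\big)^2\qquad\text{for all }\beta,\beta'\in E. \tag{10}$$

*If (10) cannot be satisfied, then $\rho(\mathcal L)>1$ for some red–black ordered matrix whose symmetric part is strictly diagonally dominant, with $p_{ij}=-s_{ij}$, and whose skew part has zero row sums.*

*(b) Every safe rule on $[0,\infty[$ satisfies $\gamma(\beta)\ge\beta$. If moreover $\liminf_{\beta\to\infty}\gamma(\beta)/\beta=1$, then*

$$\gamma(\beta)\ge\sqrt{\beta^2+1/2}\qquad\text{for every }\beta\ge0 .$$

*Proof.* (a) Taking $\beta=\beta'$ in (10) gives $f\ge0$, and hence $t>0$. Sufficiency is then Theorem 1.

Suppose that (10) has no solution. Then $E$ contains some $\beta^*>0$, since the case $E=\{0\}$ is solved by taking $t$ large. The inequalities for the pairs $(\beta^*,\beta^*)$ and $(\beta,\beta^*)$ confine each $t(\beta)$ to a compact interval. By Tychonoff's theorem, (10) already has no solution on a finite set $\{\beta_1,\dots,\beta_m\}$ containing $\beta^*$. Write $\gamma_a=\gamma(\beta_a)$ and

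$$\Phi_{ab}(t)=f_a+f_b-\tfrac12(t_a-t_b)^2,\qquad t\in\mathbb R^m .$$

*Choice of weights.* Each $\Phi_{ab}$ is concave, and their sum is a quadratic function with negative definite leading part. Hence $\max_t\min_{a,b}\Phi_{ab}$ is attained, and it equals some $-\delta<0$. Separate the convex set of arrays lying below some $\Phi(t)$ from the set of arrays whose entries all exceed $-\delta$. This gives $w_{ab}=w_{ba}\ge0$, of sum one, with $\sum w_{ab}\Phi_{ab}\le-\delta$ for all $t$.

Since $\sum\Phi_{ab}$ is bounded above, we may add a small positive constant to every $w_{ab}$ and keep the weighted sum negative. With $d_a=\sum_bw_{ab}$, we then have

$$\Psi(t):=\tfrac12\sum_{a,b}w_{ab}\Phi_{ab}=2\sum_ad_a\gamma_at_a-Q(t)-\sum_ad_a<0,$$

where

$$Q(t)=\sum_ad_a\beta_a^2t_a^2+\tfrac14\sum_{a,b}w_{ab}(t_a-t_b)^2 .$$

From now on, $t$ is the maximum point of $\Psi$. It satisfies

$$d_a\gamma_a=d_a\beta_a^2t_a+\tfrac12\sum_bw_{ab}(t_a-t_b),\qquad \Psi(t)=Q(t)-\sum_ad_a<0. \tag{11}$$

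*An unstable long wave.* Put $k_a=\frac12\beta_a\sqrt{d_aw_{aa}}$ and $y_a=2t_ak_a/w_{aa}$. Then $2k_ay_a=d_a\beta_a^2t_a$ and $w_{aa}y_a^2=d_a\beta_a^2t_a^2$. Define the $m\times m$ matrix $M(\xi,\kappa)$ by

$$M_{aa}=d_a(\cosh\xi+\gamma_a\sinh\xi)-w_{aa}\cos\kappa y_a-2\mathrm ik_a\sin\kappa y_a,$$

$$M_{ab}=-w_{ab}\,e^{\mathrm i\kappa(t_a-t_b)/2}\qquad(a\ne b).$$

The matrix $M(0,0)$ is symmetric, and its kernel is spanned by $\mathbf 1=(1,\dots,1)^T$. Let $\Pi$ be the projector onto $\mathbf 1^\perp$. Near the origin, $M$ is singular exactly when the Schur complement

$$F=\mathbf 1^TM\mathbf 1-\mathbf 1^TM\Pi\,(\Pi M\Pi)^{-1}\,\Pi M\mathbf 1$$

vanishes. For $\xi=\mathrm i\kappa$, Taylor expansion and (11) give

$$M\mathbf 1=O(\kappa^2),\qquad\mathbf 1^TM=O(\kappa),\qquad\mathbf 1^TM\mathbf 1=\tfrac12\Psi(t)\,\kappa^2+O(\kappa^3).$$

Also $\partial_\xi F(0,0)=\sum d_a\gamma_a>0$. By the implicit function theorem, $F$ has a zero

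$$\xi=\mathrm i\kappa-\frac{\Psi(t)}{2\sum d_a\gamma_a}\,\kappa^2+O(\kappa^3).$$

We fix a small real $\kappa\ne0$ for which $\operatorname{Re}\xi>0$. The phases in $M_{ab}$ can be removed by a diagonal similarity.

*A finite matrix.* By Hurwitz's theorem, $\det M$ keeps a zero with $\operatorname{Re}\xi>0$ under small changes of the parameters. We replace $\kappa y_a$ by a nearby number $2\pi n_a/N$, where $n_a,N$ are integers and $2n_a\not\equiv0 \pmod N$. Keeping $d_a$ fixed, we replace $w_{ab}$ by $\theta w_{ab}$ and $k_a$ by $\sqrt\theta\,k_a$, with $\theta<1$ close to one. For $l\in\mathbb Z/N\mathbb Z$ define

$$(Cx)_{a,l}=\theta\sum_{b\ne a}w_{ab}x_{b,l}+\big(\tfrac12\theta w_{aa}+\sqrt\theta k_a\big)x_{a,l+n_a}+\big(\tfrac12\theta w_{aa}-\sqrt\theta k_a\big)x_{a,l-n_a}.$$

Let $(Dx)_{a,l}=d_ax_{a,l}$ and

$$A=\begin{pmatrix}D&-C\\-C&D\end{pmatrix}.$$

This matrix has the structure stated in the theorem. In the rows of type $a$, formula (3) gives $4k_a^2/(w_{aa}d_a)=\beta_a^2$. If $(x_a)$ is a null vector of the perturbed matrix $M$, then two copies of $x_ae^{2\pi\mathrm il/N}$ solve (5). Thus $\mathcal L$ has the eigenvalue $e^{2\xi}$, of modulus greater than one.

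(b) For $\beta>0$, the inequality $f(\beta)\ge0$ implies

$$\gamma\ge\beta,\qquad 0<t\le2\gamma/\beta^2,\qquad f\le\gamma^2/\beta^2-1 .$$

Along a sequence $\beta'\to\infty$ with $\gamma(\beta')/\beta'\to1$, both $t(\beta')$ and $f(\beta')$ therefore tend to zero. Passing to the limit in (10) gives

$$2\gamma t-(\beta^2+\tfrac12)t^2-1\ge0$$

at every $\beta$. This requires $\gamma^2\ge\beta^2+\frac12$. ∎

Thus no safe rule can take $\omega$ larger than $2/(1+\beta)$. Among the safe rules asymptotic to $2/\beta$, one is the largest at every point:

$$\omega=\frac2{1+\sqrt{\beta^2+1/2}}. \tag{12}$$

## 4. General Algorithm

We now choose factors with a guaranteed rate. Let $A$ be admissible, and put $D=\operatorname{diag}(d_i)$ and $S=(s_{ij})$. By (2), $D-S$ is symmetric positive definite.

**[A]** Compute numbers $\bar\beta_i\ge\max_j|k_{ij}|/s_{ij}$, the maximum being taken over the edges at $i$.

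**[B]** If $A$ is consistently ordered:

— B1: Choose $\gamma_i$ satisfying (9) with $\bar\beta_i$ in place of $\beta_i$, for instance by Theorem 1(b).

— B2: Choose $\eta>0$, as large as possible, such that $D_\eta-S$ is positive semidefinite, where

$$D_\eta=\operatorname{diag}\Big(\frac{d_i}{\cosh\eta+\gamma_i\sinh\eta}\Big).$$

— B3: Take

$$\omega_i=1-e^{-2\eta}\,\frac{\gamma_i-1}{\gamma_i+1}. \tag{13}$$

**[C]** For an arbitrary ordering, take any $g_i\ge(1+\bar\beta_i^2)^{1/2}$. Let $\nu$ be the smallest eigenvalue of $G^{-1}(D-S)$, where $G=\operatorname{diag}(d_ig_i)$.

**Theorem 3.** *(a) In case* [B]*, $\rho(\mathcal L)\le e^{-2\eta}$ for every $\eta>0$ with $D_\eta-S$ positive semidefinite. Equality holds if $p_{ij}=-s_{ij}$ and the skew part of $A$ annihilates a nonzero null vector of $D_\eta-S$.*

*(b) In case* [C]*, $\rho(\mathcal L)\le(2-\nu)/(2+\nu)$.*

*Proof.* We begin with a remark: Theorem 1 remains true when the row sum condition in (2) is replaced by the positive definiteness of $D-S$, provided $\bar\beta_i$ is used in place of $\beta_i$.

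Indeed, $D-S$ then has a nonnegative inverse, so $y=(D-S)^{-1}\mathbf 1$ is positive. With $Y=\operatorname{diag}(y_i)$, the matrix $YAY$ is admissible with weights $y_is_{ij}y_j$. The ratios $k_{ij}/s_{ij}$ are unchanged, so its local Reynolds numbers are at most $\bar\beta_i$. Its iteration matrix is similar to that of $A$.

(a) Formula (13) is equivalent to

$$g_i=\frac{\gamma_i\cosh\eta+\sinh\eta}{\cosh\eta+\gamma_i\sinh\eta},$$

and hence

$$d_i(\cosh\xi+g_i\sinh\xi)=(D_\eta)_{ii}\big[\cosh(\xi+\eta)+\gamma_i\sinh(\xi+\eta)\big].$$

Let $A_\eta$ be $A$ with its diagonal replaced by $D_\eta$. By (5), the nonzero eigenvalues of $\mathcal L$ are $e^{-2\eta}$ times those of the iteration for $A_\eta$ with parameters $\gamma_i$. If $D_\eta-S$ is definite, the latter iteration converges, by the remark. The semidefinite case follows by continuity from smaller $\eta$. Under the additional hypothesis $A_\eta$ is singular, so $\xi=-\eta$ solves (5).

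(b) Take $0<\tau=\tanh\eta<\nu/2$. Since $\nu\le1/g_i$, we have $\tau g_i<1/2$. Put $\xi=\xi'-\eta$ in (4). We obtain the same relation in $\xi'$ for a matrix $A'$ and parameters $g_i'$, where

$$d_i'=d_i(1-\tau g_i)\cosh\eta,\qquad g_i'=\frac{g_i-\tau}{1-\tau g_i}\ge g_i,$$

and, for $j<i$,

$$p_{ij}'=(p_{ij}-\tau k_{ij})\cosh\eta,\qquad k_{ij}'=(k_{ij}-\tau p_{ij})\cosh\eta .$$

On each edge let $u=|k_{ij}|/s_{ij}$ and $m_{ij}=\min(g_i,g_j)$, so that $m_{ij}\ge\max(1,u)$. The weights $s_{ij}'=s_{ij}(1+\tau m_{ij})\cosh\eta$ satisfy $s'_{ij}\ge|p'_{ij}|$. Moreover,

$$\Big(\frac{k'_{ij}}{s'_{ij}}\Big)^2\le\frac{(u+\tau)^2}{(1+\tau)^2}\le\Big(u^2+\frac12\Big)\frac{1+2\tau^2}{(1+\tau)^2}\le u^2+\frac12 .$$

We may therefore take $\bar\beta_i'^{\,2}=\bar\beta_i^2+\frac12$, and then $g_i'^{\,2}\ge\bar\beta_i'^{\,2}+\frac12$.

The matrix $G-(s_{ij}m_{ij})$ is diagonally dominant, hence positive semidefinite. In the sense of quadratic forms it follows that

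$$D'-S'\ge(D-S-2\tau G)\cosh\eta>0 .$$

By the remark, the iteration for $A'$ converges. Hence $\rho(\mathcal L)<e^{-2\eta}=(1-\tau)/(1+\tau)$, and we let $\tau$ tend to $\nu/2$. ∎

Suppose that in [B] we take $\gamma_i=\bar\beta_i=\bar\beta>0$ constant. Put $\alpha=\rho(D^{-1}S)>0$ and $b=\alpha\bar\beta$. The largest $\eta$ solves $\alpha\cosh\eta+b\sinh\eta=1$, and we find

$$\omega=\frac2{1+\sqrt{1-\alpha^2+b^2}},\qquad\rho(\mathcal L)\le\Big(\frac{\alpha+b}{1+\sqrt{1-\alpha^2+b^2}}\Big)^2 .$$

These are the classical optimal values for an ellipse with semi-axes $\alpha$ and $b$ [13]. Formula (13) extends them to factors that vary from point to point.

## 5. Model Problems

All problems below are posed on the unit square.

### 5.1. Navier–Stokes Equations

Suppose that $U_E-U_W+V_N-V_S=0$ at each interior point. This holds when $u,v$ are centred differences of a streamfunction. Suppose also that

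$$U_E-U_P>-2,\qquad V_N-V_P>-2 \tag{14}$$

on all horizontal and vertical edges respectively. For (1) we take

$$s_{PE}=\frac d4+\frac{U_E-U_P}2,\qquad k_{PE}=\frac{U_P+U_E}2,$$

and likewise on vertical edges. The four weights at a point add up to $d$, and the edges that reach the boundary provide the strict inequalities. The matrix is therefore admissible, and we may sum over all four edges in (3).

Thus, *under these hypotheses, the factors (12) converge for (1) in every ordering, for every time step, and for arbitrarily large cell Reynolds numbers.*

Condition (14) restricts $R_eh^2|\nabla u|$, whereas the maximum principle restricts $R_eh|u|$. If the convective term is written in skew-symmetric form, by replacing $U_P$ and $V_P$ with their means on each edge, then $s_{PQ}=d/4$ and no hypothesis on the flow is needed.

Consider next the rate for the steady problem (1), in a consistent ordering. Let $u$ and $v$ change by at most $Mh$ along an edge, with $M>0$, and assume $\varepsilon=\frac12R_eh^2M\le1$. Then $s_{PQ}\ge\frac12$, and we can take

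$$\bar\beta_P=2\max(|U_P|,|V_P|)+\varepsilon,\qquad\gamma_P=(\bar\beta_P^2+\varepsilon/2)^{1/2}\le R_eh|\mathbf u_P|+2\sqrt\varepsilon,$$

where $\mathbf u=(u,v)$.

Fix $p>1$ and write $\|w\|_p=(h^2\sum|w_P|^p)^{1/p}$. Hölder's inequality and the discrete Sobolev inequality give

$$h^2\sum w_Px_P^2\le C_p\|w\|_p\;x^T(D-S)x .$$

Take $w_P=\cosh\eta-1+\gamma_P\sinh\eta$. Then $(D_\eta)_{PP}\ge4(1-w_P)$, so $D_\eta-S$ is semidefinite as soon as $4C_p\|w\|_p\le h^2$. Theorem 3(a) gives

$$-\log\rho(\mathcal L)\ge\frac{c_p\,h}{1+R_e\|\mathbf u\|_p+\sqrt{R_eM}}, \tag{15}$$

with $c_p>0$ depending only on $p$. The speed enters (15) through a mean value, and not through its maximum.

### 5.2. Frozen Coefficients

For the steady problem, the classical local rule of Russell [11] (see also [2, 12]) has the form

$$g^2=\tfrac12(U^2+V^2)+\pi^2h^2 .$$

If one uses the exact optimum of the frozen problem, as in [4], one obtains for $|U|,|V|\le1$

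$$g^2=1-\mu^2,\qquad\mu=\tfrac12\big(\sqrt{1-U^2}+\sqrt{1-V^2}\big)\cos\pi h .$$

Both rules are of the form $g_P=\Gamma(U_P,V_P,h)$, where $\Gamma$ is unchanged by sign changes and by exchange of $U$ and $V$, and

$$0<\Gamma(U,V,h)\le C(|U|+|V|+h)\qquad\text{for }|U|,|V|\le1. \tag{16}$$

**Theorem 4.** *For every $C>0$ there are a Reynolds number, a smooth compactly supported streamfunction and an integer $m$ with the following property. Consider the steady system (1), with $u,v$ the centred differences of this streamfunction, and with $h=1/(mn)$ for any sufficiently large integer $n$. Then every rule with the above symmetries that satisfies (16) gives $\rho(\mathcal L)>1$ in every consistent ordering.*

*Proof.* We first work on the cell $]-\frac12,\frac12[^2$, with mesh $H=1/n$ and zero boundary values. Let $\chi\ne0$ be smooth, radial, nonincreasing and supported in $r\le r_0<1/2$. The field $\mathbf b=(\chi_y,-\chi_x)$ is a counterclockwise vortex. Let $\mathbf b_H$ be its centred-difference version. For a small $\delta>0$, set

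$$(U,V)=\tfrac12\delta H\,\mathbf b_H,\qquad m=\lceil\delta^{-2}\rceil,\qquad h=H/m .$$

By (16), $g=H\sigma$ with $0<\sigma\le C(\delta|\mathbf b_H|+\delta^2)$. With $\xi=Hz$, relation (5) becomes

$$\big[-\Delta_H+4H^{-2}(\cosh Hz-1)+E(z)\big]x=0,\qquad E(z)=4\sigma H^{-1}\sinh Hz+\delta\,\mathbf b_H\cdot\nabla_H . \tag{17}$$

Here $\Delta_H$ is the five-point Laplacian and $\nabla_H$ the centred gradient. We use the scalar product $\langle x,x'\rangle=H^2\sum x\,\overline{x'}$. The constants below may depend on $\chi$ and $C$, but not on $\delta$, $H$ or $\Gamma$.

The operator in (17) preserves the space $X$ of grid functions that are multiplied by $\mathrm i$ when the point is rotated through $\pi/2$. On $X$, the lowest eigenvalue $\Lambda_H$ of $-\Delta_H$ is simple and tends to $5\pi^2$. Its normalized eigenfunction $e$ is a positive multiple of

$$\sin2\pi x\,\cos\pi y+\mathrm i\cos\pi x\,\sin2\pi y .$$

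For small $H$ the other eigenvalues on $X$ exceed $7\pi^2$. Let $z_H=-\mathrm i\tau_H$ be the root of $4H^{-2}(\cosh Hz-1)=-\Lambda_H$ for which $\tau_H\to\tau=\pi\sqrt{5/2}$.

Let $z$ lie in a disk of fixed small radius about $z_H$. On $X\cap e^\perp$, the operator in (17) without $E$ has an inverse $J(z)$, and $J(z)$ and $\nabla_HJ(z)$ are uniformly bounded. Also $\|E(z)x\|=O(\delta)(\|x\|+\|\nabla_Hx\|)$. For small $\delta$ we can therefore eliminate the component orthogonal to $e$ by a Neumann series. This leaves the analytic scalar equation

$$\Lambda_H+4H^{-2}(\cosh Hz-1)+\langle E(z)e,e\rangle+O(\delta^2)=0 .$$

Put $\tilde\tau=H^{-1}\sin H\tau_H$ and $z=z_H+w$, with $w=O(\delta)$. The equation reads

$$-4\mathrm i\tilde\tau\,\big(w+\langle\sigma e,e\rangle\big)+\delta\langle\mathbf b_H\cdot\nabla_He,e\rangle+O(\delta^2)=0 .$$

By Rouché's theorem it has a root with

$$\operatorname{Re}z=\frac\delta{4\tilde\tau}\operatorname{Im}\langle\mathbf b_H\cdot\nabla_He,e\rangle-\langle\sigma e,e\rangle+O(\delta^2).$$

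Near the origin, $e$ is a multiple of $x+\mathrm iy+O(r^3)$. For small $r_0$ we thus have $\operatorname{Im}(\bar e\,\mathbf b\cdot\nabla e)\ge|\mathbf b||e|^2/(2r_0)$. Consequently, as $H\to0$,

$$\operatorname{Re}z\ge\delta\Big(\frac1{8\tau r_0}-C\Big)\int|\mathbf b||e|^2-O(\delta^2)-o(1).$$

We choose $r_0$ small, with $r_0<1/(8\tau C)$, and then $\delta$ small. Then $\operatorname{Re}z>0$ for all small $H$.

Finally, divide the unit square into $m^2$ cells and take $R_e=\delta m$. On one cell, let the streamfunction be the rescaled copy of $\chi/m$. Extend it, and the solution of (17), by odd reflections across the sides of the cells. The scheme and the rule are invariant under these reflections. On the sides themselves the velocity and the solution vanish, so (5) holds there too. Hence $e^{2Hz}$ is an eigenvalue of $\mathcal L$, of modulus greater than one. ∎

In this example the cell Reynolds numbers tend to zero, so the failure cannot be attributed to a coarse grid.

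Theorem 1(b) supplies the correction. For a fixed smooth flow and Reynolds number, the numbers $\beta_P$ of Section 5.1 differ by at most $L=O(h^2)$ along edges, and $g_P^2=\beta_P^2+L/4$ converges. This has the form of Russell's rule, but the coefficient of $h^2$ depends on the flow. By Theorem 4, no fixed coefficient in Russell's rule serves for all flows.

### 5.3. Comparison with the Best Single Factor

Let $1/h$ be odd and large. To the five-point Laplacian, add a skew matrix $K$ that represents a circulation around the central cell, with entries $\pm U$ on its four sides. Take $U=h^{-2}$ and a consistent ordering. The Jacobi matrix is $B=(S-K)/4$.

The nonzero eigenvalues of the normal matrix $K/4$ are $\pm\mathrm iU/2$, and $\|S/4\|<1$. By the Bauer–Fike theorem and continuity, $B$ has an eigenvalue $\mu$ within distance one of $\mathrm iU/2$. A single factor converges only if $g>|\operatorname{Im}\mu|/\sqrt{1-(\operatorname{Re}\mu)^2}$ [10, Theorem 1]. Hence $g>U/2-1$.

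The positive eigenvector of $S$ is constant on the central cell, so $K$ annihilates it, and $\alpha=\cos\pi h$ is an eigenvalue of $B$. For $g\ge2$, the equation $\cosh\eta-g\sinh\eta=\alpha$ has a root in $]0,\,2(1-\alpha)/g]$, as one sees by evaluating at the endpoints. By (5), $e^{-2\eta}$ is an eigenvalue of $\mathcal L$. Thus every convergent single factor has

$$-\log\rho(\mathcal L)=O(h^4).$$

Now apply [C], with $g=\sqrt{1+U^2}$ at the four central points and $g=1$ elsewhere. The standard bounds

$$\|x\|^2\le Ch^{-2}\,x^T(D-S)x,\qquad x_P^2\le C\log(1/h)\;x^T(D-S)x,$$

with $\|x\|$ the Euclidean norm, give

$$-\log\rho(\mathcal L)\ge c\,h^2/\log(1/h).$$

The explicit local factors are therefore faster, by an unbounded ratio, than the best single factor computed from the complete spectrum.

## 6. Conclusion

The algorithms of Young [13] and Rigal [10] need a consistent ordering and the complex Jacobi spectrum. Formula (12) needs neither, and the rates of Section 4 need only a symmetric eigenvalue problem.

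For symmetric positive definite matrices, convergence of SOR is the Ostrowski–Reich theorem [9], and local relaxation was analysed by Kuo, Levy and Musicus [7]. For nonsymmetric matrices, the criteria of Broyden [3] and of Zhang and Benzi [15] involve the definiteness of auxiliary matrices, and Niethammer [8] treated a skew-symmetric off-diagonal part. Elman and Golub [5] covered separable variable coefficients. Bey and Reusken [1] proved convergence results for Jacobi-type methods, and negative results for Gauss–Seidel, on classes of convection–diffusion matrices. The idea of local factors, and their behaviour $2/\beta$ at large cell Reynolds numbers, belong to [2, 4, 11, 12].

Excluding eigenvalues from the unit circle by a quadratic form is a classical device. The example of Theorem 4 was suggested by Garabedian's analogy between SOR and a damped wave equation [6], and by Zel'dovich's observation that a rotating absorber can amplify waves [14]. To our knowledge, the criterion (9), its necessity, the extremal rule (12) and Theorems 3 and 4 are new.

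The results concern the spectral radius for the linear system with given velocities. They do not bound transients, nor do they treat the outer iteration between $\zeta$ and $\psi$. The necessity in Theorem 2 refers to all admissible matrices, and the constant $1/2$ might be lowered on a particular grid. It remains to find the best local factors for an individual matrix.
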